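# Minimizing the Locations of a Deterministic Event-Recording Automaton is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm that infers a deterministic event-recording automaton must choose guards for its edges. The timed decision trees of Grinchtein and Jonsson introduce a guard only by need, when a critical pair of observations calls for it. Other algorithms allow all guards up to a known greatest constant. We ask how much is lost by leaving out guards that the language does not need. We first show that introducing guards by need can cost a doubly exponential number of locations. Our main result is that no algorithm can always choose the best guards: it is undecidable whether a deterministic event-recording automaton with five locations over three symbols is equivalent to one with four locations. Hence the constants of a smallest automaton have no computable bound, and no inference algorithm always finds a smallest automaton. The number of symbols is optimal, since over two symbols a smallest automaton can be computed.

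## 1 Introduction

Event-recording automata [AFH99] are timed automata [AD94] with one clock per symbol, which measures the time since that symbol last occurred. Like finite automata, they can be determinized and checked for equivalence, and this has made them a standard target for extensions of Angluin's inference algorithm [Ang87]. Angluin's algorithm returns a smallest automaton, and work on its timed extensions has aimed at the same guarantee.

The main difficulty is the choice of guards. Grinchtein and Jonsson [GJ] collect observations in a *timed decision tree*, and split a node only when a *critical pair* of nearby words, one accepted and one rejected, shows that a guard is needed. The purpose is to obtain automata smaller than the region graph. They note that the choice between two guards suggested by the same pair can affect the size of the result, and they prove a doubly exponential upper bound on its number of locations.

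In this paper, we ask about the guards that no critical pair suggests. Can they make an automaton smaller, and can the useful ones be found? As in [GJ], size is the number of locations, and guards compare single clocks with integers. We give three answers.

- There are automata with $O(n)$ locations and symbols for which every equivalent automaton whose guards are introduced by need has at least $2^{2^n}$ locations (Theorem 4.4). Their region graphs have only $2^{O(n\log n)}$ states.
- It is undecidable whether a deterministic automaton with five locations over three symbols has an equivalent one with four (Theorem 6.4). Saving one location may require constants that exceed every computable function of the original ones.
- Over two symbols, exponentially larger constants suffice, so a smallest automaton is computable (Theorem 7.3).

**Related Work** The region-based inference algorithm of [GJL10] produces a canonical but large automaton. The closest result to ours is that of Majumdar, Mukherjee and Raskin [MMR24], who infer a deterministic event-recording automaton with the fewest locations among those whose constants are at most a given $K$. Our main theorem shows that the restriction to $K$ cannot be removed, by their method or by any other.

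Tripakis [Tri06] and Finkel [Fin06] prove that several minimization problems are unsolvable for nondeterministic timed automata. Their proofs rest on the undecidability of universality, which is decidable for event-recording automata. André and Lin [AL18] prove an undecidability result for event-recording automata extended with parameters. Our automata have no parameters. In deterministic separability with a fixed number of clocks, leaving the constants unbounded preserves decidability [CLP20].

Our reduction uses several known ideas. The connection between state minimization and graph colouring goes back to Pfleeger [Pfl73]. Burr [Bur84] proved colouring problems undecidable for periodic graphs, and Kari [Kar94] represented halting computations by tilings that are blank almost everywhere. We also use a theorem of DeVos and Seymour [DS03]. The new step is to show that such problems arise from the way in which a fixed number of locations can be reused at different clock values.

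**Structure of Paper** Section 2 contains definitions and Section 3 an informal overview. Section 4 treats guards that are introduced by need. Section 5 presents an undecidable problem on grids, which is reduced to minimization in Section 6. Section 7 gives decidable cases, and Section 8 concludes.

## 2 Preliminaries

A *timed word* over a finite alphabet $\Sigma$ is a sequence $(a_1,t_1)\dots(a_m,t_m)$ of symbols with real time-stamps $0\le t_1\le\dots\le t_m$. Its *delays* are $t_1,t_2-t_1,\dots,t_m-t_{m-1}$. Each $a\in\Sigma$ has a clock $x_a$. All clocks are $0$ at time $0$ and advance with time, and $x_a$ is reset immediately after each occurrence of $a$. Thus each position of a word has a *clock valuation*, taken before the reset.

An *atomic guard* has the form $x\sim k$, with ${\sim}\in\{<,\le,\ge,>\}$ and $k\in\mathbb N$. A *guard* is a conjunction of atomic guards. A *guarded word* is a sequence of symbols paired with guards. A timed word *satisfies* it if the symbols are the same and each valuation satisfies the corresponding guard.

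For nonnegative reals, write $p\approx_K p'$ if both exceed $K$, or they are the same integer, or they lie strictly between the same two consecutive integers. Applied to each clock, this relation divides the valuations into finitely many *$K$-cells*, each of which is described by a guard.

**Definition 2.1** *An* event-recording automaton *(ERA) consists of a finite set $L$ of locations, sets of start locations and accepting locations, and a finite set of edges between locations, each labeled by a symbol and a guard. It accepts the timed words that satisfy the label of some path from a start location to an accepting location. It is* deterministic *if it has one start location and edges with the same source and symbol have disjoint guards. It is a* TDERA *if, in addition, these guards cover all valuations for each source and symbol.* □

We allow a Boolean combination of guards as an abbreviation for several edges with disjoint guards. A deterministic ERA becomes a TDERA when a rejecting sink is added. A TDERA is *smallest* if no TDERA with fewer locations accepts the same language. A *configuration* is a location together with a valuation. It is *reachable* if it occurs after some timed word followed by some delay.

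Equivalence of ERAs is decidable, and a counterexample can be computed when there is one [AFH99]. For given $\Sigma$, $n$ and $K$, there are finitely many ERAs with $n$ locations and constants at most $K$, once guards are split into $K$-cells. Minimization under a given bound on the constants is therefore a finite search.

## 3 Overview

A location has to store only what the clocks do not. A guard that plays no part in the definition of a language can therefore be useful for reading information from the clocks.

**Example 3.1** Over $\{a,b\}$, consider the words $(b,1)(b,2)\dots(b,j)$ with $0\le j\le N$. They are accepted by a TDERA whose only constant is $1$. Such a TDERA must count, and needs at least $N$ locations. With the guard $x_b=1\wedge x_a\le N$, one location and a sink suffice. □

In Section 4 the clocks hold $n$ bits. The language depends on these bits only at the end of a word, but an automaton that reads them early saves a great deal.

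The undecidability proof uses a different effect. Suppose that three future behaviours are possible at each valuation. We may hope to manage with three locations, and we are free to let the assignment of locations to behaviours vary with the valuation. With three clocks, the differences between the clocks form a point in the plane, which stays fixed while time passes. A guard cannot always read this point exactly. If it lies between two neighbouring grid points, the guard sees one or the other, depending on when the next symbol arrives. The assignments at neighbouring grid points must therefore be compatible. Moreover, an automaton has a greatest constant, so it uses a single assignment once both coordinates are large. We will make these conditions express that a computation halts.

## 4 Guards Introduced by Need

In this section, we show that critical pairs can miss guards that save a doubly exponential number of locations.

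Fix a language and a constant $K$. An *entry* of a timed word is a position together with a clock. Its *value* is the value of that clock at that position.

**Definition 4.1 (after [GJ])** *A pair $(w,w')$ of timed words with the same symbols is* adjacent *if the values $p$ in $w$ and $p'$ in $w'$ of each entry satisfy one of the following, and the second case occurs at least once:*

- *$p\approx_K p'$;*
- *$p$ is an integer, $p\le K$, and $0<|p-p'|<1$.*

*The set $\mathit{diff}(w,w')$ consists of the entries in the second case, each together with $p$ and the sign of $p'-p$. A pair is* distinguished *if exactly one of its words is in the language.*

*A* critical pair *in a guarded word $w_g$ is a distinguished adjacent pair $(w,w')$ of words satisfying $w_g$, for which there is no other such pair $(u,u')$ with $(w,u)$ and $(w,u')$ adjacent and $\mathit{diff}(u,u')\subsetneq\mathit{diff}(w,w')$.* □

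These are the pairs found by the exhaustive search in [GJ, Theorem 5.8].

**Definition 4.2** *The guarded words* built by need *are defined inductively. A guarded word is built by need if for each atomic guard $x\sim k$ in it, at position $i$ say, there is a critical pair such that*

- *the pair is critical in a guarded word built by need that has the same first $i$ symbols, and*
- *its $\mathit{diff}$ contains the entry $(i,x)$ with value $k$.*

*The base case is that all guards are* true. *A TDERA is* built by need *if each of its atomic guards occurs in a guarded word built by need.* □

The algorithm of [GJ] splits nodes only in this way, and its copying and folding operations create no new atomic guards. All its hypotheses are thus built by need, however it chooses among the elements of $\mathit{diff}$.

Let $K=n+1$. The words of the language $\mathcal L_n$ have symbol sequences
$$a_1\cdots a_n\;s\;y_1\cdots y_m\;e\;r^n,\qquad m\ge0,\quad y_j\in\{0,1\}^n .$$
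The $i$th occurrence of $r$ *certifies 1* if $x_{a_i}>n+1$ and $x_s<i$ hold there. It *certifies 0* if $x_{a_i}<n+1$ and $x_e>i$. A word is in $\mathcal L_n$ if every $r$ certifies a bit and the resulting string of $n$ bits is one of the $y_j$.

The *defining tests* are the $3n$ comparisons, made at the $i$th $r$, of $x_{a_i}$ with $n+1$ and of $x_s$ and $x_e$ with $i$. Each has outcome $<$, $=$ or $>$. Since $x_e\le x_s$ at each $r$, no defining test has outcome $=$ on a word of $\mathcal L_n$.

**Lemma 4.3** *For $\mathcal L_n$, every atomic guard in a guarded word built by need makes a defining test.*

*Proof.* By induction, it suffices to take a critical pair $(w,w')$ in a guarded word $w_g$ that makes only defining tests, and to show that $\mathit{diff}(w,w')$ consists of one defining test. We identify words having the symbols of $w$ with their vectors of delays. The value of an entry is then a sum of consecutive delays.

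By adjacency, a defining test with a strict outcome on $w$ has the same outcome on $w'$. Since the pair is distinguished, some defining test $\tau$ has outcome $=$ on $w$. Hence $w\notin\mathcal L_n$ and $w'\in\mathcal L_n$.

Let $O$ be the set of words with positive delays on which all defining tests have the same outcomes as on $w'$. It is open, convex and contained in $\mathcal L_n$. It is nonempty, since we can perturb $w'$. Its closure contains $w$, which satisfies the corresponding weak inequalities.

Take a ball around $w$ so small that inside it no entry changes by $1$ or more, and no non-integer entry of $w$ reaches an integer. The ball meets $O$. It also contains a word with positive delays on which $\tau$ has the strict outcome opposite to that on $w'$. Indeed, the entry of $\tau$ is positive in $w$, so it includes a positive delay, which can be moved in either direction. Both conditions are open. We can therefore join a word of the first kind to one of the second by a line segment on which no point lies in two distinct hyperplanes of the form "entry $=$ integer".

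Let $u$ be the first point of this segment outside $O$, and let $u'$ be a point slightly before it. Some defining test $\tau'$ has outcome $=$ on $u$. No other entry sums the same delays as the entry of $\tau'$, so no other entry of $u$ is an integer. Thus $(u,u')$ is a distinguished adjacent pair whose $\mathit{diff}$ consists of $\tau'$.

By the choice of the ball, $\tau'$ has outcome $=$ on $w$ too, so $\mathit{diff}(u,u')\subseteq\mathit{diff}(w,w')$. The outcome of each defining test on $u$ or $u'$ is its outcome on $w$ or on $w'$, so $u$ and $u'$ satisfy $w_g$. Suppose that $\mathit{diff}(w,w')$ had a second element. That entry would be an integer in $w$ but not in $u$ or $u'$. Then $(w,u)$ and $(w,u')$ would be adjacent, and $(w,w')$ would not be critical. □

**Theorem 4.4** *The language $\mathcal L_n$ is accepted by a TDERA with $O(n)$ locations and constants at most $n+1$. Every TDERA for $\mathcal L_n$ that is built by need has at least $2^{2^n}$ locations.*

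*Proof.* If the $i$th $r$ certifies 1, then subtracting its two inequalities shows that $x_{a_i}>n+1-i$ at all times from $s$ to $e$. If it certifies 0, then $x_{a_i}<n+1-i$ at all those times. An automaton can therefore compare the $i$th digit of each $y_j$ with the truth value of $x_{a_i}>n+1-i$. It remembers its position in the current $y_j$, whether this $y_j$ matches so far, and whether an earlier one matched. At $e$ it requires a match, and it then checks that each $r$ certifies a bit. This takes $O(n)$ locations.

Let $\mathcal B$ be a TDERA for $\mathcal L_n$ that is built by need. By Lemma 4.3, it compares the $x_{a_i}$ only with $n+1$, compares $x_s$ and $x_e$ only with constants at most $n$, and tests no other clock.

For $S\subseteq\{0,1\}^n$ and $y\in\{0,1\}^n$, define a word $w(S,y)$ as follows. Let $\epsilon_i=-1$ if the $i$th bit of $y$ is 1, and $\epsilon_i=1$ otherwise.

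- The symbol $a_i$ occurs at time $n+1+i+\epsilon_i/4$.
- The symbol $s$, the elements of $S$ in lexicographic order, and the symbol $e$ all occur at time $2n+2$.
- The $i$th $r$ occurs at time $2n+2+i+\epsilon_i/8$.

The certified string is $y$, so $w(S,y)\in\mathcal L_n$ iff $y\in S$.

Up to and including $e$, every clock that has not been reset exceeds $n+1$. In the same part of the word, $x_{a_i}<n+1$ after $a_i$, and $x_s=0$ after $s$. So the location of $\mathcal B$ after $e$ depends only on $S$. From then on, the tested clocks depend only on $y$. Different sets $S$ must therefore lead to different locations. □

The number of regions for $n+5$ clocks and $K=n+1$ is $2^{O(n\log n)}$. The doubly exponential growth allowed by [GJ, Lemma 7.1] thus does occur, and the inferred automaton can be far larger than the region graph.

## 5 Patterns

In this section, we isolate the combinatorial problem behind the main theorem.

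A *point* is an element of $\mathbb Z^2$. A *segment* $pp'$ is the open line segment between two points at distance 1. Points and segments are called *faces*. The only *end* of a point is the point itself, and the ends of $pp'$ are $p$ and $p'$. Let $W=\{(i,j)\in\mathbb Z^2: 0\le j\le i\}$.

**Definition 5.1** *A* pattern *consists of*

- *a positive integer $P$;*
- *a map $Q$ from faces to subsets of $\{1,2,3\}$, invariant under translation by $(P,0)$ and $(0,P)$, with $Q(p)=\{1,2,3\}$ for all points $p$;*
- *a horizontal segment $f=p_1p_2$, called the* twist, *with both ends in the open rectangle $(2P,3P)\times(0,P)$ and with $Q(f)=\emptyset$.*

*A* solution *on $W$, or on $\mathbb Z^2$, assigns to each point $p$ of that set a permutation $\pi_p$ of $\{1,2,3\}$ such that*

- **(S1)** *$\pi_p(q)=\pi_{p'}(q)$ whenever $pp'$ has both ends in the set and $q\in Q(pp')$;*
- **(S2)** *$\pi_{p_1}(1)=\pi_{p_2}(2)$.*

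*A* finite solution *is a solution on $\mathbb Z^2$ that is the identity except at finitely many points, all with positive first coordinate. A* settled solution *is a solution on $W$ in which $\pi_{(i,j)}$ is one and the same permutation for all $(i,j)$ with $j$ sufficiently large.* □

Intuitively, $\pi_p(q)$ is the location that stands for behaviour $q$ at $p$. The identity everywhere satisfies (S1) but not (S2). The question is whether the disturbance caused by the twist can die out.

### 5.1 From Machines to Tiles

A *queue machine* has finitely many states, a finite alphabet $\Delta$, and a partial map $\delta$ from pairs of a state and a symbol to pairs of a state and a nonempty word. It starts in a given state $s_0$ with a given word $w_0$ of length at least 2. It moves from $(s,dw)$ to $(s',wy)$ if $\delta(s,d)=(s',y)$, and halts if $\delta(s,d)$ is undefined. Such a machine can simulate a Turing machine by rotating the tape through the queue, so its halting problem is $\Sigma^0_1$-complete.

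A *tile* is a quadruple of labels (south, west, north, east). A *tiling* of a subset of $\mathbb Z^2$ puts a tile at each element so that neighbours have the same label on their common side. We call $I$ the column and $J$ the row of $(I,J)$. Let $U=\{(I,J):I>J\ge0\}$.

**Lemma 5.2** *From a queue machine $M$ one can compute a finite set of tiles, including a* blank *tile $(0,0,0,0)$ and a* seed *tile, with the following properties.*

1. *If $M$ halts, there is a tiling of $\mathbb Z^2$ with the seed at $(2,0)$ that is blank outside a finite subset of $U$.*
2. *If $M$ does not halt, every tiling of $U$ with the seed at $(2,0)$ has a nonblank tile in every row.*

*Proof.* Let $d$ range over $\Delta$, let $s$ range over states, and let $y$ range over words no longer than the longest of $w_0$ and the outputs of $\delta$. Let $0$, $\#$ and $\bot$ be new symbols. The nonblank tiles are as follows.

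| Purpose | Tiles |
|---|---|
| seed | $(0,0,(s_0,d),[y\#])$, where $w_0=dy$ |
| step | $((s,d),0,0,\langle s',y\rangle)$, where $\delta(s,d)=(s',y)$ |
| copy | $(d,\langle s,y\rangle,(s,d),\langle y\rangle)$ and $(d,\langle y\rangle,d,\langle y\rangle)$ |
| append | $(\#,\langle dy\rangle,d,[y\#])$, $(0,[dy\#],d,[y\#])$ and $(0,[\#],\#,0)$ |
| halt | $((s,d),0,0,\bot)$, where $\delta(s,d)$ is undefined |
| erase | $(d,\bot,0,\bot)$ and $(\#,\bot,0,0)$ |

Say that row $J$ *shows* $(s,dw)$ if its north labels, starting in column $J+2$, spell $(s,d)\,w\,\#$. The seed forces row 0 to show $(s_0,w_0)$.

Suppose that row $J$ shows $(s,dw)$, with $w$ nonempty. Only one tile has south label $(s,d)$, and a tile with a nonzero west label is determined by its west and south labels. So the tiles of row $J+1$ are forced from column $J+2$ until an east label $0$ appears. These positions lie in $U$. If $\delta(s,d)=(s',y)$, then row $J+1$ shows $(s',wy)$. This proves the second claim.

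If $\delta(s,d)$ is undefined, all the forced tiles of row $J+1$ have north label $0$. When $M$ halts, the forced tiles thus form a finite set whose outer sides are all labeled $0$. Filling the rest of the plane with blanks proves the first claim. □

### 5.2 From Tiles to Patterns

We use the following result.

**Theorem 5.3 (DeVos and Seymour [DS03])** *Let $X$ be a finite subset of the boundary of a disc, and let $R$ be a set of maps $X\to\{1,2,3\}$ that is closed under permutations of $\{1,2,3\}$. There is a graph drawn in the disc without crossings, with $X$ among its vertices, such that the maps that extend to proper 3-colourings of the graph are exactly those in $R$.*

Such a graph can be computed by enumerating plane graphs.

**Proposition 5.4** *From a queue machine $M$ one can compute a pattern that has a finite solution if $M$ halts, and has no settled solution otherwise.*

*Proof.* Take the tiles of Lemma 5.2. Code their labels by distinct words in $\{1,2,3\}^m$ that begin with $12$. No permutation of the colours takes one code to another.

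Put $m$ *terminals* on each side of a square, away from the corners and in corresponding places on opposite sides. Put two further vertices $z_1,z_2$ next to each other on the boundary. Each tile defines a colouring of these vertices. The sides receive the codes of its labels, read left to right or bottom to top. The pair $(z_1,z_2)$ receives $(1,1)$ for the seed and $(1,2)$ for every other tile. Let $G$ be the graph that Theorem 5.3 gives for these colourings and their permutations. Fix a proper colouring $\chi_0$ of $G$ that extends the colouring of the blank tile.

Adding an edge $z_1z_2$ keeps the drawing plane. We transfer this drawing to the grid on $[0,P]^2$, for large $P$, so that the following hold.

- Each vertex $v$ becomes a tree $T_v$ in the grid, and these trees are disjoint.
- Each edge $vv'$ becomes a single segment from $T_v$ to $T_{v'}$, called its *link*. The ends of the links are distinct interior points, and the link of $z_1z_2$ is horizontal.
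- The tree of a terminal meets the boundary only at the place of that terminal. The other trees, including those of $z_1$ and $z_2$, avoid the boundary.

This is the usual representation of a plane graph as a minor of a grid. One thickens the vertices, draws the edges as disjoint rectilinear paths, takes a middle segment of each path as its link, and gives the two remaining parts to the trees at its ends.

Let $Q$ be $\{\chi_0(v)\}$ on the segments of $T_v$. On the link of an edge of $G$, let $Q$ be $\{\chi_0(v)\}$ for one chosen endpoint $v$ of that edge. On all other segments let $Q$ be empty. Extend $Q$ periodically. *Block* $(I,J)$ is the translate of $[0,P]^2$ by $(IP,JP)$. Its points lie in $W$ when $(I,J)\in U$. The twist is the link of $z_1z_2$ in block $(2,0)$, with $p_k$ in the tree of $z_k$.

Suppose that $\pi$ is a settled solution. In each block of $U$, put
$$\chi(v)=\pi_p(\chi_0(v))\qquad\text{for }p\in T_v .$$
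By (S1), this does not depend on $p$. If a link $pp'$ from $T_v$ to $T_{v'}$ carries $\chi_0(v)$, then
$$\chi(v)=\pi_{p'}(\chi_0(v))\ne\pi_{p'}(\chi_0(v'))=\chi(v').$$
So $\chi$ is a proper colouring of $G$, and it determines a tile. Neighbouring blocks share the places of their terminals, and $\chi_0$ is the same on opposite sides, so these tiles form a tiling of $U$. Since $\chi_0(z_k)=k$, condition (S2) says that $\chi(z_1)=\chi(z_2)$ in block $(2,0)$. That tile is therefore the seed. In all sufficiently high rows, $\chi$ is a permutation of $\chi_0$, so the tiles are blank. By Lemma 5.2, $M$ halts.

Conversely, suppose that $M$ halts, and take the tiling of Lemma 5.2(1). In each block, choose a proper colouring $\chi$ of $G$ that extends the colouring of its tile, with $\chi=\chi_0$ in blank blocks. At $p\in T_v$, require $\pi_p(\chi_0(v))=\chi(v)$. If $p$ is an end of the link of an edge $vv'$ of $G$, require also $\pi_p(\chi_0(v'))=\chi(v')$.

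Two blocks that share a terminal impose the same single requirement on it. Elsewhere there are at most two requirements at a point, and they concern adjacent vertices. Since $\chi_0$ and $\chi$ are proper, some permutation meets them. Choose the identity whenever possible. Then (S1) holds by construction, and (S2) holds because of the seed. Only points of nonblank blocks receive a permutation other than the identity, so the solution is finite. □

## 6 Constructing Automata from Patterns

In this section, we turn a pattern into a deterministic ERA $\mathcal A$ over $\{a,b,c\}$ with four locations, and determine when three locations suffice.

### 6.1 The Automaton

Write valuations as triples $(x_a,x_b,x_c)$. The *position* and the *reading* of a valuation $\gamma$ are
$$\mathit{pos}(\gamma)=(x_a-x_c,\;x_b-x_c),\qquad \mathit{rd}(\gamma)=(\lfloor x_a\rfloor-\lfloor x_c\rfloor,\;\lfloor x_b\rfloor-\lfloor x_c\rfloor).$$
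Delays do not change the position. If $\mathit{pos}(\gamma)$ lies in a face, then $\mathit{rd}(\gamma)$ is an end of that face. For a face $F$, the condition $(x_a,x_b)\in F$ is a guard.

The locations of $\mathcal A$ are $1,2,3$ and $z$. All are accepting, and $1$ is the start location. The edges are as follows, for $q\in\{1,2,3\}$ and $k\in\{1,2\}$.

| | Edge | Symbol | Guard |
|---|---|---|---|
| (1) | $1\to q$ | $a$ | $x_a=3P+q\ \wedge\ x_c=3P+q$ |
| (2) | $q\to q$ | $b$ | $x_a<3P\ \wedge\ x_c>3P$ |
| (3) | $q\to q$ | $c$ | $(x_a,x_b)\in F\ \wedge\ x_c>P$ |
| (4) | $q\to q$ | $b$ | $x_a\ge P\ \wedge\ x_b=P\ \wedge\ x_c\le P$ |
| (5) | $q\to q$ | $c$ | $x_a\ge P\ \wedge\ x_c=P$ |
| (6) | $q\to 1$ | $a$ | $q<x_c<q+1$ |
| (7) | $1\to z$ | $c$ | $(x_a,x_b)\in f\ \wedge\ x_c>P$ |
| (8) | $z\to 1$ | $a$ | $k<x_c<k+1\ \wedge\ \mathit{rd}=p_k$ |

There is one edge (3) for each face $F\subseteq[0,3P)\times[0,P)$ with $q\in Q(F)$. In (8), $\lfloor x_c\rfloor$ is fixed, so $\mathit{rd}=p_k$ is a guard. Using $Q(f)=\emptyset$, we see from the table that $\mathcal A$ is deterministic. Its constants are at most $K=3P+3$.

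Intuitively, edges (1)–(3) choose a behaviour $q$ and a face that carries it. Edges (4) and (5) translate the face by periods, and edge (6) reveals the behaviour. The location $z$ looks like $1$ from $p_1$ and like $2$ from $p_2$.

**Lemma 6.1** *Every reachable configuration of $\mathcal A$ has one of the forms*

- *(i) $(q,\gamma)$ with $q\in\{1,2,3\}$ and $x_a<x_c$;*
- *(ii) $(q,\gamma)$ with $\mathit{pos}(\gamma)$ in a face $F$ such that $q\in Q(F)$;*
- *(iii) $(z,\gamma)$ with $\mathit{pos}(\gamma)\in f$.*

*Conversely, let $F$ be a face with ends in $W$ and midpoint $(X,Y)$. For each $q\in Q(F)$, some word leads to location $q$ with valuation $(X,Y,0)$. If $F=f$, some word leads to $z$ with this valuation.*

*Proof.* The initial configuration has form (ii), and delays preserve each form. Edges (1), (2), (6) and (8) lead to form (i), edge (3) to form (ii), and edge (7) to form (iii). Edges (4) and (5) require $x_a\ge x_c$, so they start from form (ii). They translate the position by $(0,-P)$ and $(P,P)$, respectively, and hence preserve that form.

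For the converse, write $Y=Y_0+JP$ and $X-Y=D+IP$, with $0\le Y_0,D<P$ and $I,J\in\mathbb N$. Take edge (1) to $q$, edge (2) after a delay $D$, and edge (3) after a further delay $Y_0$. The last step is possible by periodicity, and gives the valuation $(D+Y_0,Y_0,0)$. Now edge (4) after a delay $P-Y_0$, followed by edge (5) after a delay $Y_0$, adds $(P,0,0)$. Do this $I$ times. Then take edge (5) alone $J$ times, adding $(P,P,0)$ each time.

For $f$, take edge (1) to location 1, edge (2) after a delay $X-Y$, and edge (7) after a delay $Y$. □

### 6.2 From Small Automata to Solutions

**Lemma 6.2** *If some ERA $\mathcal B$ with at most three locations, deterministic or not, is equivalent to $\mathcal A$, then the pattern has a settled solution.*

*Proof.* For $p\in W$ and $q\in\{1,2,3\}$, let $C(p,q)$ be the open unit cube of valuations with no integer clock, with $\lfloor x_c\rfloor=q$, and with reading $p$. Every guard either contains this cube or is disjoint from it. A *$(p,q)$-probe* is an occurrence of $a$ at a valuation in $C(p,q)$.

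If $(X,Y)$ is the midpoint of a face with end $p$, then one of the delays $q+\frac14$ and $q+\frac34$ takes $(X,Y,0)$ into $C(p,q)$. So each word from Lemma 6.1 can be extended by all three probes at each end of its face. In location $q'\in\{1,2,3\}$, the automaton $\mathcal A$ accepts a $(p,q)$-probe iff $q=q'$. In $z$, it accepts a $(p_k,q)$-probe iff $q=k$.

For a location $l$ of $\mathcal B$, let $D_p(l)$ be the set of $q$ such that $l$ has an $a$-edge to an accepting location whose guard contains $C(p,q)$. Let $Z(w)$ be the set of locations that $\mathcal B$ can reach on $w$. Suppose that $w$ is a word from Lemma 6.1, that $p$ is an end of its face, and that the $(p,q)$-probe is the one that $\mathcal A$ accepts after $w$. Equivalence gives
$$\bigcup_{l\in Z(w)}D_p(l)=\{q\}.\tag{$*$}$$

Apply $(*)$ to the three words for the face $p$. For each $q$, there is a location $\pi_p(q)$ with $D_p(\pi_p(q))=\{q\}$. These three locations are distinct, so they are all the locations of $\mathcal B$. If we name the locations $1,2,3$, then $\pi_p$ is a permutation. Equation $(*)$ now says that $Z(w)=\{\pi_p(q)\}$.

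For the word of a segment $pp'$ and $q\in Q(pp')$, this gives $\{\pi_p(q)\}=Z(w)=\{\pi_{p'}(q)\}$, which is (S1). For the word of the twist, it gives (S2).

Finally, let $p=(i,j)\in W$, with $j$ greater than all constants of $\mathcal B$. On $C(p,q)$, both $x_a$ and $x_b$ exceed these constants. Hence $D_p$, and with it $\pi_p$, is the same for all such $p$. □

### 6.3 From Solutions to Small Automata

**Lemma 6.3** *If the pattern has a finite solution $\pi$, then $\mathcal A$ is equivalent to a deterministic ERA with three locations.*

*Proof.* Encode the configurations of $\mathcal A$ by
$$h(q,\gamma)=\pi_{\mathit{rd}(\gamma)}(q),\qquad h(z,\gamma)=\pi_{p_1}(1)=\pi_{p_2}(2).$$
On reachable configurations, delays do not change $h$. In form (i) of Lemma 6.1, the reading has first coordinate at most $0$, so the permutation is the identity. In form (ii) the claim follows from (S1), and in form (iii) it holds by definition.

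The automaton $\mathcal B$ has locations $1,2,3$, all accepting, and starts in $1$. In location $l$, on symbol $\sigma$ at valuation $\gamma$, it *decodes* $q=\pi_{\mathit{rd}(\gamma)}^{-1}(l)$ and looks for a $\sigma$-edge of $\mathcal A$ from $q$ that is enabled at $\gamma$.

- If there is none, $\mathcal B$ has no move.
- If the edge is (4) or (5) and $\mathit{pos}(\gamma)\in f$, then $\mathcal B$ has no move.
- Otherwise $\mathcal B$ moves to $h(q',\gamma')$, where $q'$ is the target of the edge and $\gamma'$ is $\gamma$ with $x_\sigma$ reset.

We first show that finitely many edges express this rule. Let $\pi$ be the identity outside $[-N,N]^2$, where $N\ge P$, and put $K'=K+2N+1$. We claim that the move depends only on $l$, $\sigma$ and the $K'$-cell of $\gamma$.

If all clocks exceed $K$, then no edge of $\mathcal A$ is enabled. So suppose that some clock is at most $K$. If another clock exceeds $K'$, then $\mathit{rd}(\gamma)\notin[-N,N]^2$ and the permutation is the identity. If none does, then the cell determines $\mathit{rd}(\gamma)$. In both cases the cell determines $\pi_{\mathit{rd}(\gamma)}$. The same argument applies to $\gamma'$, which has a clock equal to $0$.

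It remains to consider the condition $\mathit{pos}(\gamma)\in f$ on edges (4) and (5). Since $f$ is horizontal, this condition fixes $x_b-x_c$ to an integer. Each of the two edges fixes one of these clocks to $P$. The condition therefore amounts to a guard that fixes both $x_b$ and $x_c$ to integers and confines $x_a$ to an open unit interval. Its constants are at most $4P\le K'$. This proves the claim, so $\mathcal B$ is a deterministic ERA.

We now show that $\mathcal B$ is in location $h(l,\gamma)$ whenever $\mathcal A$ is in configuration $(l,\gamma)$, and that both can then read the same symbols. The first statement holds initially and is preserved by delays. There are two cases for the next symbol.

If $l\in\{1,2,3\}$, then $\mathcal B$ decodes $l$ and follows the edge of $\mathcal A$. The second rule does not apply, because edges (4) and (5) are taken only from form (ii), and $Q(f)=\emptyset$.

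If $l=z$, then $\mathit{pos}(\gamma)\in f$ and $\mathit{rd}(\gamma)=p_k$ for some $k$, so $\mathcal B$ decodes $k$. Both $x_a$ and $x_b$ exceed $x_c$, which disables edges (1), (2), (3) and (7). The second rule excludes (4) and (5). This leaves edge (6) from $k$. It is enabled exactly when an edge (8) is enabled from $z$, and it has the same target.

All locations of both automata are accepting, so the automata are equivalent. □

### 6.4 Undecidability

**Theorem 6.4** *Over an alphabet of three symbols, the following problems are $\Sigma^0_1$-complete, and hence undecidable.*

1. *Given a TDERA with five locations, is there an equivalent TDERA with at most four?*
2. *Given a deterministic ERA with four locations, is there an equivalent ERA with at most three? This holds whether or not the latter is required to be deterministic.*

*Proof.* The problems are in $\Sigma^0_1$, since we can enumerate automata and test equivalence.

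Given a queue machine $M$, construct the pattern of Proposition 5.4 and its automaton $\mathcal A$. If $M$ halts, then Lemma 6.3 gives an equivalent deterministic ERA with three locations. If $M$ does not halt, then by Lemma 6.2 there is no equivalent ERA with at most three locations. This proves the second statement.

For the first, add a sink to $\mathcal A$. If $M$ halts, then adding a sink to the automaton of Lemma 6.3 gives an equivalent TDERA with four locations. Conversely, take an equivalent TDERA with at most four locations. It has a rejecting location, since the word $(a,0)$ is rejected. The language is prefix-closed, so runs on accepted words visit only accepting locations. Deleting the rejecting locations thus leaves an equivalent ERA with at most three locations, and $M$ halts. □

In Angluin's setting, a *Learner* asks a *Teacher* whether given words belong to the language, and whether given automata accept it. A negative answer of the second kind comes with a counterexample.

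**Corollary 6.5** *Consider the languages of TDERAs with five locations over three symbols.*

1. *There is no computable function $g$ such that, whenever such a TDERA has constants at most $K$, some smallest equivalent TDERA has constants at most $g(K)$.*
2. *No algorithm for the Learner, even if it is given $K$, always terminates with a smallest TDERA.*

*Proof.* A function $g$ would reduce the first problem of Theorem 6.4 to a finite search. A Learner would also decide that problem, since the answers of the Teacher can be computed from the given TDERA. □

## 7 Decidable Cases

In this section, we show that Theorem 6.4 requires both a third symbol and an unbounded number of edges.

### 7.1 Two Symbols

Over one symbol, constants above $K$ are useless, since every delay above $K$ can be treated as the delay $K+1$. So let $\Sigma=\{a,b\}$, and let $\mathcal A$ be a TDERA with locations $L$, start location $s_0$ and constants at most $K$.

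The *index* of a real number $p$ is $2p$ if $p$ is an integer, and $2\lfloor p\rfloor+1$ otherwise. *Cell* $(i,j)$ consists of the valuations in which $x_a$ has index $i$ and $x_b$ has index $j$. The *offset* of a valuation is the index of $x_a-x_b$. Put
$$\mathit{src}(i,j)=\begin{cases}\{i-j-1,\;i-j,\;i-j+1\}&\text{if $i$ and $j$ are odd,}\\ \{i-j\}&\text{otherwise.}\end{cases}$$
The values of $x_a-x_b$ on cell $(i,j)$ are exactly the reals with index in $\mathit{src}(i,j)$. Hence a valuation with a zero clock and offset $m$ can be delayed into cell $(i,j)$ iff $m\in\mathit{src}(i,j)$. The offset after symbol $\sigma$ occurs in that cell is $\mathit{tgt}(\sigma,i,j)$, where $\mathit{tgt}(a,i,j)=-j$ and $\mathit{tgt}(b,i,j)=i$.

Write $\delta(s,\sigma,i,j)$ for the successor of location $s$ on $\sigma$ in cell $(i,j)$. With $k=2K+1$, it depends on $i$ and $j$ only through $\min(i,k)$ and $\min(j,k)$. Fix locations $1,\dots,n$ for a second automaton, with start location 1 and a chosen set of accepting locations.

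**Definition 7.1** *A* certificate *with threshold $M>k$ is a family of sets $R_m\subseteq L\times\{1,\dots,n\}$, for $m\in\mathbb Z$, such that $R_m=R_M$ and $R_{-m}=R_{-M}$ for all $m\ge M$, and*

- **(C1)** *$(s_0,1)\in R_0$, and the two locations of every pair in every $R_m$ agree on acceptance;*
- **(C2)** *for all $\sigma,i,j,l$ there is an $l'$ such that $(\delta(s,\sigma,i,j),l')\in R_{\mathit{tgt}(\sigma,i,j)}$ whenever $(s,l)\in R_m$ for some $m\in\mathit{src}(i,j)$;*
- **(C3)** *for all $\sigma,l$ there is an $l'$ such that $(\delta(s,\sigma,k,k),l')\in R_{\mathit{tgt}(\sigma,M,M)}$ whenever $(s,l)\in R_m$ for some $m\in\mathbb Z$.* □

Intuitively, $R_m$ records which locations of the two automata may occur together at offset $m$.

**Lemma 7.2** *If some TDERA $\mathcal B$ with the chosen locations is equivalent to $\mathcal A$, then there is a certificate. If there is a certificate with threshold $M$, then there is such a $\mathcal B$ with constants at most $M$.*

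*Proof.* Given $\mathcal B$, let $K'\ge K$ bound its constants, and put $M=2K'+2$. For $|m|<M$, let $R_m$ be the set of pairs of locations reached by $\mathcal A$ and $\mathcal B$ on words that end with offset $m$. For $m\ge M$ use all offsets at least $M$, and for $m\le-M$ all offsets at most $-M$.

Condition (C1) follows from equivalence. In (C2), let $l'$ be the successor of $l$ in $\mathcal B$. If $|m|<M$, extend a word that witnesses $(s,l)\in R_m$ by $\sigma$ in cell $(i,j)$. If $m\ge M$, then $i\ge M$, and the witness can be extended by $\sigma$ in some cell $(i',j)$ with $i'\ge M$. Both automata treat this cell as they treat $(i,j)$, and the target set is the same. The case $m\le-M$ is symmetric. For (C3), extend the witness after a delay of $M$.

Conversely, given a certificate, define the successor of $l$ on $\sigma$ in cell $(i,j)$ as follows.

- If $i,j\ge M$, use (C3).
- If $j<M$ and $i\ge2M$, use the choice that (C2) makes for $(2M,j)$. It is valid for $(i,j)$ too, because all sources of both cells are at least $M$, and $\delta$ and the target set are the same. Proceed symmetrically if $i<M$ and $j\ge2M$.
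- In the remaining cells, use (C2).

The successor depends on the cell only through $\min(i,2M)$ and $\min(j,2M)$, so constants at most $M$ suffice. By induction on words, the pair of locations reached with offset $m$ lies in $R_m$. Equivalence follows from (C1). □

**Theorem 7.3** *Every TDERA over two symbols with locations $L$ and constants at most $K$ has a smallest equivalent TDERA with constants at most $2^{4(K+1)|L|^2+2}$. In particular, a smallest equivalent TDERA is computable.*

*Proof.* Take the $n\le|L|$ locations of a smallest equivalent TDERA, and a certificate for them with least threshold $M$. Put $V_t=(R_t,R_{-t})$.

For an instance $(\sigma,i,j)$ of (C2), let $d=|i-j|$ and $t=|\mathit{tgt}(\sigma,i,j)|$. One of $i,j$ equals $t$, and the other equals $t+d$ or $t-d$. The *profile* of $(d,t)$ consists of

- the values $V_{d-1},V_d,V_{d+1}$ and $V_t$;
- the parities of $d$ and $t$;
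- the numbers $\min(d,k)$ and $\min(t,k)$, and $t-d$ truncated to the interval $[-1,k]$.

The profile determines whether all instances of (C2) that belong to $(d,t)$ hold.

Suppose that $M>k+2\cdot4^{|L|n(k+1)}$. By the pigeonhole principle, there are $k<m_1<m_2\le M$ of equal parity such that $V_{m_1+r}=V_{m_2+r}$ for $0\le r\le k$. Let $e=m_2-m_1$, and define
$$V'_t=V_t\quad(0\le t\le m_1+k),\qquad V'_t=V_{t+e}\quad(t\ge m_1).$$
The two definitions agree where they overlap. The profile of any $(d,t)$ in $V'$ also occurs in $V$:

- If $d,t<m_1+k$, use the same pair.
- If $d,t>m_1$, add $e$ to both.
- Otherwise one of them is at most $m_1$ and the other is at least $m_1+k$. Add $e$ to the larger.

So $V'$ satisfies (C2). It also satisfies (C1) and (C3) with threshold $M-e>k$, since it uses no new sets and has the same initial and eventual values. This contradicts the choice of $M$.

Hence $M\le k+2\cdot4^{|L|n(k+1)}\le2^{4(K+1)|L|^2+2}$, and Lemma 7.2 applies. □

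### 7.2 Bounding the Number of Edges

**Proposition 7.4** *Over any alphabet, it is decidable whether a given TDERA $\mathcal A$ has an equivalent TDERA with at most $n$ locations and at most $m$ edges.*

*Proof.* For each $k$ we can compute a number $g(k)>k$ with the following property. Any two inequivalent TDERAs with at most $\max(n,|L|)$ locations and constants at most $k$ disagree on a word whose time-stamps are at most $g(k)$. This is possible because there are finitely many pairs to check. Let $k_0$ bound the constants of $\mathcal A$, and put $k_{i+1}=g(k_i)$.

Suppose that $\mathcal B$ is as required. After removing redundant conjuncts, it has at most $2|\Sigma|m$ constants. So for some $i\le2|\Sigma|m$, none of them lies in $(k_i,k_{i+1}]$. Replace each atomic guard whose constant exceeds $k_{i+1}$ by its truth value at $0$.

The resulting automaton has constants at most $k_i$, and agrees with $\mathcal B$ on all valuations bounded by $k_{i+1}$. Every $k_i$-cell contains such a valuation, so it is a TDERA. It agrees with $\mathcal A$ on all words with time-stamps at most $g(k_i)$, so it is equivalent to $\mathcal A$. It therefore suffices to search among automata with constants at most $k_{2|\Sigma|m}$. □

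It follows that the four-location automata of Theorem 6.4 have no computable bound on their number of edges either.

## 8 Conclusion

The guards that define a timed language need not be the guards of a smallest automaton for it. Using only guards that come from critical pairs can cost a doubly exponential number of locations. With three symbols, no computable bound on the constants always includes a smallest automaton, whereas with two symbols an exponential bound does. An inference algorithm that promises the fewest locations over arbitrary alphabets must therefore restrict the automata with which it compares its result, for instance by bounding their constants or their edges.

Our reduction depends on the fact that a guard cannot read the difference of two clocks exactly, and on the fact that resets are dictated by the input. It does not settle minimization for guards with clock differences, or for deterministic timed automata with a fixed number of freely reset clocks. The exact complexity of the two-symbol case also remains open.

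## References

[AD94] R. Alur and D. Dill. A theory of timed automata. *Theoretical Computer Science*, 126:183–235, 1994.

[AFH99] R. Alur, L. Fix, and T. Henzinger. Event-clock automata: A determinizable class of timed automata. *Theoretical Computer Science*, 211:253–273, 1999.

[AL18] É. André and S.-W. Lin. The language preservation problem is undecidable for parametric event-recording automata. *Information Processing Letters*, 2018. arXiv:1812.08948.

[Ang87] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[Bur84] S. A. Burr. Some undecidable problems involving the edge-coloring and vertex-coloring of graphs. *Discrete Mathematics*, 50:171–177, 1984.

[CLP20] L. Clemente, S. Lasota, and R. Piórkowski. Timed games and deterministic separability. In *Proc. ICALP*, 2020. arXiv:2004.12868.

[DS03] M. DeVos and P. Seymour. Extending partial 3-colourings in a planar graph. *Journal of Combinatorial Theory, Series B*, 88:219–225, 2003.

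[Fin06] O. Finkel. Undecidable problems about timed automata. In *Proc. FORMATS*, 2006. arXiv:0712.1363.

[GJ] O. Grinchtein and B. Jonsson. Inference of event-recording automata using timed decision trees. Uppsala University. Statement numbers refer to this version. Conference version, with P. Pettersson, in *Proc. CONCUR*, pages 435–449, 2006.

[GJL10] O. Grinchtein, B. Jonsson, and M. Leucker. Learning of event-recording automata. *Theoretical Computer Science*, 411:4029–4054, 2010.

[Kar94] J. Kari. Reversibility and surjectivity problems of cellular automata. *Journal of Computer and System Sciences*, 48:149–182, 1994.

[MMR24] A. Majumdar, S. Mukherjee, and J.-F. Raskin. Greybox learning of languages recognizable by event-recording automata. In *Proc. ATVA*, 2024. arXiv:2408.12551.

[Pfl73] C. P. Pfleeger. State reduction in incompletely specified finite-state machines. *IEEE Transactions on Computers*, C-22:1099–1102, 1973.

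[Tri06] S. Tripakis. Folk theorems on the determinization and minimization of timed automata. *Information Processing Letters*, 99:222–226, 2006.
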